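# Time-Dependent Policies Are the Hardest to Find in Deterministically Observable Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding whether a partially-observable Markov decision process (MDP) has a policy with positive performance is NP-complete for stationary and for time-dependent policies, and PSPACE-complete for history-dependent ones. We ask which of the three problems takes the most time. Consider MDPs with $n$ states, at most $n$ actions, $n$-bit numbers and horizon $n$. Under the Exponential Time Hypothesis, the optimal running time is $2^{\Theta(n\log n)}$ for stationary and history-dependent policies, but $2^{\Theta(n^2\log n)}$ for time-dependent policies. With two actions the three bounds become $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$ and $2^{\Theta(n^2)}$. The last holds even if no observation is shared by more than two states. We also give tight bounds for unobservable MDPs, for nonnegative rewards, and for approximation.

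**Topics:** exponential-time complexity, planning under uncertainty.

## 1 Introduction

In a Markov decision process an agent steers a random system and collects rewards. If the process is deterministically observable, the states are partitioned into classes, and the agent sees only the class of the current state. A *stationary* policy chooses an action from this observation alone. A *time-dependent* policy may also consult a clock, and a *history-dependent* policy may consult all earlier observations.

Goldsmith, Lusena and Mundhenk [4] classified the problem of whether some policy has positive performance. They measure an MDP by one number $n$, which is the number of states and the horizon, and which bounds the number of actions and the length of all numbers. They also remark that, of the three types of policy, the stationary one is the hardest to optimize. Their classification points instead to the history-dependent type, the only one that is PSPACE-complete.

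Completeness cannot settle this, because a reduction may increase $n$ polynomially. So we ask: *as a function of $n$, which type of policy takes the longest to find?*

Under the Exponential Time Hypothesis (ETH), it is the time-dependent type. For this NP-complete problem, trying all policies is optimal up to a constant factor in the exponent, and that exponent is $n$ times the exponent of the PSPACE-complete problem. It follows that the usual way of removing the clock, by storing the time in the state, uses an asymptotically optimal number of states.

The earlier hardness results are due to Papadimitriou and Tsitsiklis [11], Littman [8] and Burago et al. [3], and were extended in [4, 9, 10]. Bovy et al. [2] recently showed that the time-dependent problem stays NP-complete on several subclasses. Under ETH, the reductions in [4] give lower bounds of $2^{\Omega(n)}$ for stationary and $2^{\Omega(\sqrt n)}$ for time-dependent policies. Golowich et al. [5] use ETH to study approximate planning with informative observations. We know of no earlier result that separates the policy types by running time.

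We borrow four tools: permutation routing [1], the passage from weighted to probabilistic automata [12], the packing of many products into one by Chinese remaindering, as used by Williams [13], and the idea of serving non-nested connections by one queue [6].

The table covers every problem on explicitly given MDPs that is shown to be NP- or PSPACE-complete in [4]. Upper bounds are unconditional, and lower bounds assume ETH. Section 2 gives definitions. Sections 3 and 4 treat nonnegative and unrestricted rewards, and Section 5 treats approximation.

| policy | observation | reward | complete for | 2 actions | $n$ actions | theorem |
|---|---|---|---|---|---|---|
| s | partial | $+$ | NP | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | 3.1, 3.2 |
| t/h | null | $-/+$ | NP | $2^{\Theta(n)}$ | $2^{\Theta(n\log n)}$ | 4.1, 4.2 |
| s | partial | $-/+$ | NP | $2^{\Theta(n)}$ | $2^{\Theta(n\log n)}$ | 4.1, 4.3 |
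| h | partial | $-/+$ | PSPACE | $2^{\Theta(n\log n)}$ | $2^{\Theta(n\log n)}$ | 4.1, 4.4 |
| t | partial | $-/+$ | NP | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2\log n)}$ | 4.1, 4.7, 4.9 |

## 2 Definitions and Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

### 2.1 Processes, policies and performances

An MDP has $n$ states, an initial state $s_0$, a set of actions, and a function assigning an observation to each state. Each state and action determine a reward and a distribution of the next state. The MDP is *unobservable* if all states have the same observation.

Policies are deterministic. A stationary policy maps observations to actions, a time-dependent policy maps pairs (observation, time) to actions, and a history-dependent policy maps sequences of observations to actions. The *performance* of a policy is the expected sum of the rewards at times $0,\dots,n-1$.

As in [4], there are at most $n$ actions, probabilities are multiples of $2^{-n}$, and rewards are integers of at most $n$ bits. We meet these conditions by adding unreachable states, and the longer horizon will not affect correctness. Every MDP we construct has an absorbing *dead state*, which receives all probability not otherwise assigned. Unspecified rewards are $0$.

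### 2.2 Decision problems

The *stationary problem* asks whether some stationary policy has performance $>0$. The other two problems are defined likewise. A problem *requires time* $2^{\Omega(g(n))}$ if, for some $c>0$, no algorithm solves it in time $O(2^{cg(n)})$.

ETH states that 3SAT requires time exponential in the number of variables. It then also requires time exponential in the number of clauses [7].

A *basic system* consists of $m$ equations over Boolean variables. Each says that a sum of at most five distinct variables equals a constant in $\{0,\dots,5\}$. A formula becomes a basic system by writing $z+\bar z=1$ for each variable and $l_1+l_2+l_3+s+s'=3$ for each clause, with new variables $s,s'$. Hence, under ETH, solvability of basic systems requires time $2^{\Omega(m)}$. All reductions below run in polynomial time, and we assume that $m$ is large.

### 2.3 Operations on equations

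*Merging.* Suppose the two sides of each of the integer equations $E_0,E_1,\dots$ differ by less than $B$. Then they all hold iff $\sum_j B^jE_j$ holds, since otherwise the first nonzero difference would be divisible by $B$. We call this merging in base $B$.

*Moduli.* Suppose the two sides of each of $k$ equations differ by less than $R$. Let $N_c$ be the least power of the $c$-th prime that exceeds $R$. Then the $c$-th equation holds iff it holds modulo $N_c$. The product $N=N_1\cdots N_k$ has $O(k\log(Rk))$ bits. We specify numbers in $[0,N)$ by their residues modulo the $N_c$.

*Slack.* If $0\le S\le NJ$ and $0\le b<N$, then $S\equiv b\pmod N$ iff $S+Ns=b+NJ$ for some integer $s$. Any such $s$ lies in $[0,J]$.

*Occurrences.* In a basic system, give each occurrence of a variable its own variable $z(u)$. Let the permutation $\sigma$ cycle through the occurrences of each original variable. Adding the conditions $z(u)=z(\sigma(u))$ gives an equivalent system, the *occurrence form*.

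The following routing lemma is classical [1]. A proof is in the Appendix.

**Lemma 2.1** *Every permutation of $I_1\times\dots\times I_k$ can be written in polynomial time as a product of $2k-1$ permutations, each changing only one coordinate. These coordinates are $1,2,\dots,k,\dots,2,1$, in this order.*

To *route* $\sigma=\sigma_D\circ\dots\circ\sigma_1$ is to introduce layers of variables $z_0=z,z_1,\dots,z_{D-1}$, put $z_D=z_0$, and replace the conditions $z(u)=z(\sigma(u))$ by the *copy equations* $z_{g-1}(u)=z_g(\sigma_g(u))$. This preserves solvability.

### 2.4 Registers

We often describe transitions by nonnegative integer *weights*, as in [12]. The probabilities are the weights divided by a common power of two $\Lambda$, which is at least the total weight leaving any state under any action.

A *block* for registers $y_1,\dots,y_d$ has one state for each monomial of degree at most $2$ in the registers. The block *holds $y$ with factor $c$* if the probability of each state is $c$ times the value of its monomial. Thus being in the state of the monomial $1$ means holding $y=0$.

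An *update* is an affine map of the registers with nonnegative integer coefficients. Each monomial in the new values is a nonnegative integer combination of monomials in the old values. Use these coefficients as weights from one block to another, or to itself. If the first block holds $y$ with factor $c$, then one step later the second holds the updated value with factor $c/\Lambda$.

To *pay* a quadratic polynomial $F$, each state of the block gives its coefficient in $F$ as the reward and moves to the dead state. The expected reward is $cF(y)$.

## 3 MDPs with nonnegative rewards

With nonnegative rewards, only the stationary problem is shown to be NP-complete in [4]. There can be $n^{\Omega(n)}$ stationary policies, but one need not try them all. Call a state *aliased* if it shares its observation with another state.

**Theorem 3.1** *The stationary problem with nonnegative rewards and $k$ aliased states can be solved in time $4^kn^{O(1)}$. For $k=O(\log n)$ it is in* NL.

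**Proof** Form the graph of transitions with positive probability, labelled by actions. Add a vertex $\top$, with an arc labelled $a$ from $s$ to $\top$ whenever action $a$ has positive reward in $s$. A stationary policy has positive performance iff some simple path from $s_0$ to $\top$ agrees with it.

Let $K$ consist of $s_0$ and the aliased states. For $s\in K$ and $s'\in K\cup\{\top\}$, write $s\to_a s'$ if some path from $s$ to $s'$ begins with label $a$ and has no inner vertex in $K$. This can be verified in nondeterministic logarithmic space. Consider the following algorithm.

```
U := ∅;  V := {s_0}
for each observation ω of a state in K do
  guess an action a
  for each state s with observation ω do
    either skip s,
    or guess s' ∉ V with s →_a s', add s to U, and add s' to V
  end
end
accept iff V ⊆ U ∪ {⊤}
```

A simple path that agrees with a policy yields an accepting computation.

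Conversely, in an accepting computation the guessed successors are distinct and differ from $s_0$. Following them from $s_0$ never repeats a vertex, so it ends at $\top$. Concatenate the corresponding paths and remove cycles. On the resulting simple path, each state of $K$ uses the action guessed for its observation, and every other state has an observation of its own. So the path agrees with a stationary policy.

The algorithm stores $2k+O(\log n)$ bits. Searching its configurations gives the time bound. ■

**Theorem 3.2** *Under ETH, the stationary problem with nonnegative rewards and two actions requires time $2^{\Omega(n)}$.*

**Proof** This follows from the reduction in [4, Theorem 3.10]. Each occurrence of a literal is a state, observed as its variable, and the actions are truth values. A true literal leads to the next clause. A false one leads to the next literal of its clause, or to the dead state if there is none. Passing the last clause gives reward $1$. The number of states is linear in the number of clauses. ■

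## 4 MDPs with unrestricted rewards

**Theorem 4.1** *With $a$ actions, an optimal policy can be found in time $n^{O(1)}$ times*

- *$a^n$, for stationary policies and for unobservable MDPs,*
- *$(an)^n$, for history-dependent policies,*
- *$a^{n^2}$, for time-dependent policies.*

**Proof** In the first and third cases, evaluate every policy. In the second, use backward induction on the tree of actions and observations, which has depth $n$ and degree at most $an$. ■

We now show that each of these exponents is optimal up to a constant factor, for $a=2$ and for $a=n$.

### 4.1 Unobservable MDPs

**Theorem 4.2** *Under ETH, the time-dependent (equivalently, history-dependent) problem for unobservable MDPs requires time $2^{\Omega(n\log n)}$. With two actions it requires time $2^{\Omega(n)}$.*

**Proof** For two actions, merge a basic system in base $8$ into one equation $\sum_i w_iz_i=b$. Use a chain of blocks for one register $y$. In the $i$-th block, action $x\in\{0,1\}$ adds $w_ix$ to $y$. A final block pays $1-(y-b)^2$. This takes $O(m)$ states and $O(m)$-bit numbers.

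For the general bound, put
$$\ell=\lfloor\tfrac12\log m\rfloor,\qquad T=\lceil 5m/\ell\rceil,\qquad n=3T,$$
so that $n\log n=O(m)$. Divide the variables into $T$ groups of size $\ell$, adding unused ones if necessary. An *item* is a group together with an assignment to it. A list of at most $n$ items is *good* if it has exactly one item from each group and the resulting assignment solves the system.

Both conditions are linear equations in the multiplicities of the items. Merge the $T$ counting equations in base $n+1$. Merge the other $m$ equations in base $8$, which is valid once the counting equations hold. In both cases, merge in batches so that all coefficients and constants stay below $2^T$. This leaves $d=O(\log m)$ equations. So every item has a vector in $[0,2^T)^d$, and a list is good iff the sum $y$ of its vectors equals a fixed vector $b$. The polynomial $F(y)=1-\|y-b\|^2$ is positive exactly for good lists.

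Name the items by pairs in $[k]^2$, where $k=\lceil(T2^\ell)^{1/2}\rceil=O(m^{3/4})$. Unused pairs get the vector $0$. Take blocks $L_1,\dots,L_k,R_1,\dots,R_k$ for $d$ registers, and start in $L_1$.

- Action $u\in[k]$ leads from each $L_v$ to $R_u$ without changing $y$.
- Action $u\in[k]$ leads from $R_v$ to $L_u$ and adds the vector of $(v,u)$ to $y$.
- Action $0$ pays $F$.

There are $O(kd^2)=o(n)$ states and $k+1$ actions. The numbers have $2T+O(\log m)\le n$ bits. Pad to $n$ states.

The performance of a policy is either $0$ or a positive multiple of $F(y)$ for the list it enters. A good list can be entered in $2T<n$ steps. Hence positive performance is possible iff the system is solvable. ■

### 4.2 Partially-observable MDPs: stationary and history-dependent policies

**Theorem 4.3** *Under ETH, the stationary problem requires time $2^{\Omega(n\log n)}$. With two actions it requires time $2^{\Omega(n)}$.*

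**Proof** The second statement follows from Theorem 3.2. For the first, group the variables as in Theorem 4.2 and merge all equations in base $8$. The result is
$$L(x):=\sum_{i\le T}w_i(x_i)=b,\qquad x_i\in\{0,1\}^\ell.$$
All its numbers are below $8^m$, so they have at most $\ell$ digits in base $B=2^T$.

A *module* for $L$ has an entry state, $T$ reading states, and states $g_0,\dots,g_\ell$. The entry leads to each reading state with probability $B^{-2}$. Reading state $i$ has observation $i$. Under action $x\in\{0,1\}^\ell$ it leads to $g_j$ with probability $B^{-2}$ times the $j$-th digit of $w_i(x)$. Finally, $g_j$ leads to $g_{j+1}$ with probability $1/B$.

Under the stationary policy $i\mapsto x_i$, the exit $g_\ell$ is reached with probability $\kappa L(x)$, where $\kappa=B^{-\ell-4}$. A module for a constant is the special case in which $w_1$ is that constant and the other $w_i$ vanish.

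The initial state chooses uniformly among four branches, each consisting of two modules in series. The pairs are $(1,1)$, $(b,b)$, $(b,L)$ and $(L,L)$, and their final rewards are $1,-1,2,-1$. The performance is
$$\tfrac14\kappa^2\bigl(1-(L(x)-b)^2\bigr).$$
The numbers of states, actions and bits are all $O(T)$, and $T\log T=O(m)$. ■

**Theorem 4.4** *Under ETH, the history-dependent problem requires time $2^{\Omega(n\log n)}$, even with two actions.*

**Proof** We modify the second MDP of Theorem 4.2 so that chance enters the list. Give each block its own observation. Action $1$ carries all the weighted transitions of the former actions $1,\dots,k$ together. Action $0$ still pays $F$.

A sequence of observed blocks determines a list. Jointly with that sequence, the current block holds the sum $y$ of the list with a positive factor. So the performance is a positive combination of the values $F(y)$ over the sequences after which the policy first plays $0$. If no list is good, it is at most $0$. Otherwise, the policy that plays $0$ exactly after good lists has positive performance. ■

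### 4.3 Partially-observable MDPs: time-dependent policies

A time-dependent policy has up to $n^2$ entries, and we must make a constant fraction of them count. There are two obstacles. The process has too few states to know both an observation and the time. Also, a trajectory meets only one entry at each time, so the performance never multiplies two entries that belong to the same time.

We first arrange the variables in rows that interact through few equations.

**Lemma 4.5** *Fix $d\ge1$. Given $q\ge5$, a basic system with $m\le q^d$ can be transformed, preserving solvability, into a system with the following properties.*

1. *Its Boolean variables form $O(1+m/q^2)$ rows of length $q^2$.*
2. *Each equation equates a linear form in one row with a constant or with a linear form in another row. Both sides always lie in $[0,8^q)$.*
3. *Each row occurs in at most $6q$ equations.*

**Proof** Place the occurrence form in rows of length $q^2$, with at most $\lfloor q^2/5\rfloor$ whole equations in each row. After at most doubling the number of rows, we can index them by a product of $d$ sets of size at most $q$. The position within a row is a further coordinate. Let $\sigma$ fix the unused positions, factor it by Lemma 2.1, and route it through $2d+1$ layers.

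A row now shares copy equations with at most $q$ rows of the next layer and at most $q$ rows of the previous layer. Sort the equations into classes by the set of rows they involve. Each row occurs in at most $2q+1$ classes, which contain at most $3q^2$ equations in total.

Cut each class into batches of $q$ equations, with at most one smaller batch, and merge each batch in base $8$. A row then occurs in at most $3q+2q+1\le6q$ equations. Each side is at most $5(8^q-1)/7$. ■

**Lemma 4.6** *Under the assumptions of Lemma 4.5, one can construct an MDP with two actions, $O(q^2+m/q^2)$ states, $O(q^2)$-bit probabilities, rewards in $\{-1,0,1\}$, and at most two states per observation. Its optimal time-dependent performance is a number $\gamma\ge2^{-O(q^2)}$ if the system is solvable, and is $0$ otherwise.*

**Proof** We start from the system of Lemma 4.5. The first step makes each row act through a single number.

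**Claim 1** *The system can be transformed, preserving solvability, into a system $CX=b$ with*
$$X_i=\sum_{t\le q^2}f(i,t)\,x_{i,t},\qquad x_{i,t}\in\{0,1\}.$$
*It has $O(1+m/q^2)$ equations and indices $i$. The entries of $C$, $b$ and $f$ are nonnegative integers of $O(q^2)$ bits.*

Colour the equations greedily with $12q$ colours so that equations of the same colour involve disjoint rows. Number the equations of each colour $1,2,\dots$. No colour has more equations than there are rows. Take a modulus $N_c>8^q$ for each colour $c$. Their product $N$ has $O(q^2)$ bits.

Move all variables to the left-hand sides. If row $i$ occurs in equation $j$ of colour $c$, prescribe modulo $N_c$ that $C_{j,i}$ is $1$, that $f(i,t)$ is the coefficient of $x_{i,t}$ in this equation, and that $b_j$ is its constant. Let all other residues be $0$. The colouring makes these prescriptions consistent.

Modulo $N_c$, the congruence $(CX)_j\equiv b_j$ is equation $j$ of colour $c$, or is trivial if there is no such equation. So the system holds iff $CX\equiv b\pmod N$.

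Add a slack term to each congruence. It has $O(q^2)$ bits, so it can be stored in $O(1)$ new rows. These rows have $f(i,t)=2^{t-1}$ and enter with coefficients $N,N2^{q^2},N2^{2q^2},\dots$. □

The expression $\|CX-b\|^2$ contains products of distinct variables with the same $t$. The second step avoids them.

**Claim 2** *There is an array of Boolean variables $x_{i,t}$, with $O(1+m/q^2)$ rows and $t\in[3q^2]$, and there are nonnegative $O(q^2)$-bit integers $f(i,t)$, $Q(i,i')$, $u(i,t,x)$ and $\theta$, with the following property. Let*
$$\mathrm{cost}(x)=\sum_{i,i'}\sum_{t<t'}f(i,t)x_{i,t}\,Q(i,i')\,f(i',t')x_{i',t'}+\sum_{i,t}f(i,t)\,u(i,t,x_{i,t}).$$
*Then the minimum cost is $\theta-1$ if the system is solvable, and at least $\theta$ otherwise.*

Take three copies of each row. Put their weights $f$ in the first, second and last third of $[3q^2]$ respectively, and let $f$ vanish elsewhere. Let $X,Y,Z$ be the three vectors of row values. Let $R_i$ be the sum of the weights of the original row $i$, and put
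$$\Delta=\|X+Y-R\|^2+\|Z+Y-R\|^2,\qquad P=\sum_{j,i}C_{j,i}^2,$$
$$\Phi=\langle CX-b,\;CZ-b\rangle+(P+1)\Delta .$$
We have $\|C(X-Z)\|^2\le P\|X-Z\|^2\le2P\Delta$. The identity $4\langle v,w\rangle=\|v+w\|^2-\|v-w\|^2$ therefore gives
$$\Phi\ \ge\ \tfrac14\|CX+CZ-2b\|^2+\Delta .$$
So $\Phi$ is a nonnegative integer, and $\Phi=0$ forces $X=Z$ and $CX=b$. Conversely, a solution gives $\Phi=0$ if we put it in the first and third copies and put its bitwise complement in the second.

As a polynomial in the row values, $\Phi$ has nonnegative quadratic coefficients. Every product of two different rows involves two different thirds. With $y_{i,t}=f(i,t)x_{i,t}$, the square of row $i$ is
$$2\sum_{t<t'}y_{i,t}y_{i,t'}+\sum_t f(i,t)y_{i,t}.$$
Hence there are integers $Q(i,i')\ge0$, $\lambda(i,t)$ and $\Phi_0$ such that
$$\Phi=\sum_{i,i'}\sum_{t<t'}Q(i,i')y_{i,t}y_{i',t'}+\sum_{i,t}\lambda(i,t)y_{i,t}+\Phi_0.$$
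Let $U=\max|\lambda(i,t)|$ and $u(i,t,x)=U+\lambda(i,t)x$. Then $\mathrm{cost}=\Phi+c$, where $c=U\sum_{i,t}f(i,t)-\Phi_0$. Since costs are nonnegative, $\theta=\max(0,c+1)$ has the required property. □

We now build the MDP. Put $h=6q^2+1$. There are clock states $c_0=s_0,c_1,\dots,c_h$, delay states $d_1,\dots,d_h$, and three states $A_i,W_i,A_i'$ for each row. The states $A_i$ and $A_i'$ share observation $i$. The states $c_h$ and $d_h$ share an observation $*$. All other states have observations of their own.

Let $\Lambda$ be the least power of two exceeding the sum of all numbers in Claim 2. Under action $x\in\{0,1\}$, each transition probability is one half of the following value, where $t$ ranges over $[3q^2]$.

| transition | value |
|---|---|
| $c_\tau\to c_{\tau+1}$ for $\tau<h-1$; $\;d_\tau\to d_{\tau+1}$; $\;W_i\to W_i$ | $1$ |
| $c_{2t-1}\to A_i$ | $f(i,t)/\Lambda$ |
| $A_i\to W_i$ | $x/\Lambda$ |
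| $W_i\to A'_{i'}$ | $Q(i,i')/\Lambda$ |
| $A'_i\to d_{2t+1}$ | $f(i,t)x/\Lambda$ |
| $A_i\to d_{2t+1}$ | $u(i,t,x)/\Lambda^3$ |
| $c_{h-1}\to c_h$ | $\theta/\Lambda^4$ |

The values leaving a state sum to at most $2$. Action $1$ has reward $1$ in $c_h$ and reward $-1$ in $d_h$.

Fix a policy $\pi$. Put $x_{i,t}=\pi(i,2t)$ and $\gamma=2^{-h}\Lambda^{-4}$. The state $c_h$ is visited only at time $h$, with probability $\gamma\theta$.

A trajectory that is in $d_h$ at time $h$ must have entered the delay chain at some $d_{2t'+1}$ at time exactly $2t'+1$. There are two ways to do so.

- It was in $A_i$ at time $2t'$. For each $(i,t')$ there is one such trajectory, with probability $\gamma f(i,t')u(i,t',x_{i,t'})$.
- It was in $A_i$ at a time $2t<2t'$, waited in $W_i$, and was in $A'_{i'}$ at time $2t'$. For each $(i,t,i',t')$ there is one such trajectory, with probability $\gamma f(i,t)x_{i,t}Q(i,i')f(i',t')x_{i',t'}$.

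So the probability of being in $d_h$ at time $h$ is $\gamma\,\mathrm{cost}(x)$.

Playing $1$ on observation $*$ at time $h$ thus contributes $\gamma(\theta-\mathrm{cost}(x))$. Playing it at any other time contributes at most $0$, and playing $0$ contributes nothing. The optimal performance is therefore $\gamma\max(0,\theta-\min_x\mathrm{cost}(x))$, and Claim 2 completes the proof. ■

**Theorem 4.7** *Under ETH, the time-dependent problem requires time $2^{\Omega(n^2)}$, even with two actions, rewards in $\{-1,0,1\}$, and at most two states per observation.*

**Proof** Apply Lemma 4.6 with $q=\lceil m^{1/4}\rceil$. After padding, $n=O(\sqrt m)$. ■

With $n$ actions, each entry of the policy can carry about $\log n$ bits. We use these bits in a second construction, in which the policy itself tells the process the time.

A *letter system* has variables $z(u)\in\{0,\dots,2^\ell-1\}$, called letters. It specifies a function $e$ on this range, a permutation $\sigma$ with conditions $z(u)=z(\sigma(u))$, and a partition of the letters into *segments*. Each segment carries one equation
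$$\sum_u\bigl(\alpha_uz(u)+\beta_ue(z(u))\bigr)=b,$$
where the sum is over that segment. All coefficients, constants and values of $e$ are nonnegative integers.

**Lemma 4.8** *Suppose a letter system has at most $T^2/2$ letters, segments of size at most $T$, numbers of at most $w$ bits, and $2^\ell\le T$. Then one can construct an MDP with $O(T)$ states and actions and $O(w+\log T)$-bit numbers, which has a time-dependent policy of positive performance iff the system is solvable.*

**Proof** Lay the segments one after another along the rows of a $T\times T$ array, starting a new row when a segment does not fit. Any two consecutive used rows contain more than $T$ letters together, so $T$ rows suffice. Let $\sigma$ fix the unused positions $(i,t)$.

By Lemma 2.1, $\sigma$ has three factors, which change only $i$, only $t$, and only $i$. Conjugating the middle one by the transposition $(i,t)\mapsto(t,i)$ gives five factors, each of which preserves $t$ or is the transposition. Route $\sigma$ through five layers. The letter $z_g(i,t)$ will be chosen on observation $i$ at time $2(gT+t)$.

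Divide the equations into $G=O(T)$ *groups* of three kinds:

- the segment equations of one row;
- for a factor preserving $t$, the copy equations whose left sides lie in one row;
- for a transposition, the copy equations whose left sides lie on one diagonal $t-i=\text{const}$.

Each letter belongs to at most three groups. The letters of a group have distinct times, and within each layer they appear in the order of their equations.

Merge each group in a base $B=2^{O(w+\log T)}$ that exceeds all sides. Horner's rule then computes the two merged sides in registers $y_1,y_2$ as the letters appear. A letter $x$ is processed in two steps. The first sets $y_3:=x$ and $y_4:=e(x)$, and does not depend on the time. The second updates $y_1,y_2$ from the four registers, and depends only on the group and the time.

Put $h=10T+2$, and let the actions be $0,\dots,h$. For each $i\in[T]$, take three *input blocks* with observation $i$, each with its own *output block*. Action $a$ leads from an input block to its output block and performs the first step with $x=a\bmod2^\ell$. Each group also has a *private block*. Output blocks and private blocks have observation $0$.

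Fix a schedule for the times $1,\dots,h$. A group that needs the letter chosen on observation $i$ at time $\tau$ occupies one of the three input blocks for $i$ at time $\tau$, and the corresponding output block at time $\tau+1$. At all other times it occupies its private block. Groups that need the same letter use different input blocks.

In blocks with observation $0$, action $\tau\in[h-1]$ performs the moves and updates scheduled for time $\tau$. Action $h$ pays $1-G(y_1-y_2)^2$ in each private block. The initial state sends weight $1$ to the state of the monomial $1$ in every private block.

Call a policy *truthful* if it plays $\tau$ on observation $0$ at each time $\tau\in[h]$. A truthful policy earns
$$\Lambda^{-h}\sum_{\text{groups}}\bigl(1-G(y_1-y_2)^2\bigr).$$
This is positive iff its letters satisfy all the equations.

It remains to exclude the other policies. Let $\Gamma$ bound the total weight leaving any state of any block. Add clock states $c_0=s_0,c_1,\dots,c_{h-1}$, joined in order with weight $\Gamma$. Add states $\mu_0,\mu_1,\mu_2$ with observation $0$, and give $c_{\tau-1}\to\mu_j$ weight $\tau^j$. These transitions ignore the action. Under action $a$, the rewards in $\mu_0,\mu_1,\mu_2$ are $-2G^2a^2$, $4G^2a$ and $-2G^2$. At time $\tau\in[h]$ they contribute
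$$-2G^2(a-\tau)^2\,\Gamma^{\tau-1}\Lambda^{-\tau}.$$
This is never positive, and it is $0$ for truthful policies.

Suppose a policy is first untruthful at time $\tau$. The blocks have paid nothing before then, and their total probability at time $\tau$ is at most $G\Gamma^{\tau-1}\Lambda^{-\tau}$. A trajectory is paid at most once, and receives at most $2G$. So the penalty at time $\tau$ is at least the total gain, and the performance is at most $0$. ■

**Theorem 4.9** *Under ETH, the time-dependent problem requires time $2^{\Omega(n^2\log n)}$. If probabilities and rewards are restricted to $O(\log n)$ bits, it still requires time $2^{\Omega(n^2)}$.*

**Proof** The occurrence form of a basic system is a letter system with $\ell=1$ and $w=O(1)$. Lemma 4.8 with $T=O(\sqrt m)$ gives the second statement.

For the first, put $q=\lceil m^{1/8}\rceil$ and $\ell=\lfloor\frac14\log m\rfloor\le q$, and apply Lemma 4.5. For each equation between two rows, give each of the two rows a *message* of $\lceil3q/\ell\rceil$ letters. Read in base $2^\ell$, a message can take every value below $8^q$ and is always below $16^q$. Let $\sigma$ exchange corresponding letters of the two messages and fix all other letters.

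Each row now has at most $6q$ conditions. Each says that a linear form in the row equals one of its messages or a constant. Merge them in base $16^q$. This leaves one equation per row, with both sides in $[0,16^{6q^2})$.

Take the rows $\ell$ at a time, adding unconstrained rows if necessary. Store them in $q^2$ letters, so that bit $c$ of letter $t$ is the $t$-th variable of the $c$-th row. These letters and the messages of the $\ell$ rows form a segment of size $O(q^2)$.

Choose moduli $N_1,\dots,N_\ell>16^{6q^2}$, the same for all segments. Their product $N$ has $O(\ell q^2)$ bits. Move all variables to the left-hand sides, and prescribe the following residues modulo $N_c$.

- $e(x)$ is bit $c$ of $x$.
- For the $t$-th storage letter, $\beta$ is the coefficient of the $t$-th variable in the equation of the $c$-th row.
- For a message letter of the $c$-th row, $\alpha$ is its coefficient in that equation.
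- $b$ is the constant of that equation.

Let all other residues be $0$. Modulo $N_c$, the segment equation is then the equation of the $c$-th row. So the $\ell$ row equations amount to one congruence modulo $N$. A slack term of $O(\ell q^2)$ bits turns it into an equation, at the cost of $O(q^2)$ further letters in the segment.

We obtain a letter system with $O(m/\ell)$ letters, segments of size $O(m^{1/4})$, and $w=O(m^{1/4}\log m)$. Lemma 4.8 applies with $T=\Theta(\sqrt{m/\log m})$. Since $w=o(T)$, padding gives $n=O(T)$, and so $n^2\log n=O(m)$. ■

Adding the time to both states and observations reduces the time-dependent problem to the stationary problem with $n^2+1$ states. No reduction does asymptotically better.

**Corollary 4.10** *Under ETH, no polynomial-time reduction from the time-dependent problem to the stationary or the history-dependent problem maps $n$-state MDPs to MDPs with $o(n^2)$ states.*

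**Proof** Together with Theorem 4.1, such a reduction would solve the time-dependent problem in time $2^{o(n^2\log n)}$. This contradicts Theorem 4.9. ■

## 5 Nonapproximability

For nonnegative rewards, an *$\varepsilon$-approximation* is a policy whose performance is at least $1-\varepsilon$ times the optimum. Our hard instances depend on very small differences in performance. This is unavoidable: the familiar method of rounding state distributions (compare [3]) takes time $2^{O(n\log n)}$ when $1/\varepsilon$ is polynomial in $n$. At higher accuracy, we show that this method is optimal.

**Theorem 5.1** *For nonnegative rewards, an $\varepsilon$-approximation of the optimal time-dependent policy can be found in time $(n/\varepsilon)^{O(n)}$. For fixed rational $0<\delta\le1$ and $\varepsilon=2^{-n^\delta}$, this is $2^{O(n^{1+\delta})}$. Under ETH the task then requires time $2^{\Omega(n^{1+\delta})}$, even with two actions.*

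**Proof** Propagate the vector of state probabilities, and after each step round every entry down to $\lceil\log(n/\varepsilon)\rceil+1$ significant bits. Each rounding loses at most a fraction $\varepsilon/n$. Nonzero entries are at least $2^{-n^2}$, so only $(n/\varepsilon)^{O(n)}$ vectors occur.

Form a layered graph on pairs (time, vector). From each pair draw one arc for each of the at most $n^n$ maps from observations to actions, valued by its expected reward under the vector. Paths from the initial vector correspond to policies. The value of a path lies between $1-\varepsilon$ times the performance and the performance. So a path of maximum value gives an $\varepsilon$-approximation.

For the lower bound, put
$$n=\lceil Km^{1/(1+\delta)}\rceil,\qquad q=\lfloor(\eta n^\delta)^{1/2}\rfloor.$$
Lemma 4.6 applies with a $d$ that depends only on $\delta$. Choose the constant $\eta$ small, and then the constant $K$ large. The MDP then has at most $n$ states, its probabilities have at most $n$ bits, and $2^{-n^\delta/2}\le\gamma\le1$.

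Pad to $n$ states and add $1$ to every reward. The rewards are now nonnegative. The optimum is $n+\gamma$ if the system is solvable, and $n$ otherwise. Since $\varepsilon(n+1)<\gamma$, an $\varepsilon$-approximation has performance above $n$ iff the system is solvable. Its performance can be computed exactly in polynomial time, and $n^{1+\delta}=O(m)$. ■

## Appendix

For completeness, here is the standard proof of the routing lemma.

**Proof of Lemma 2.1** The case $k=1$ is trivial. Otherwise put $J=I_2\times\dots\times I_k$. Form a bipartite multigraph on two copies of $J$, with an edge from $j$ to $j'$ for each point $(i,j)$ with image $(i',j')$.

This graph is $|I_1|$-regular. By König's theorem it splits, in polynomial time, into perfect matchings indexed by $I_1$. If the edge of $(i,j)$ lies in matching $c$, move the point along
$$(i,j)\mapsto(c,j)\mapsto(c,j')\mapsto(i',j').$$
Each of the three moves is a permutation, because each matching meets every vertex exactly once. The outer moves change only the first coordinate. For each fixed $c$ the middle move permutes $J$, and we factor these permutations simultaneously by induction. ■
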